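# Softmax, Max and Mellowmax under Linear Realizability: Three Operators, Three Query Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

Softening the max in the Bellman operator can improve Q-learning with function approximation, even when exploration is unchanged. We study how the operator affects the number of samples that any algorithm needs. The setting is an episodic problem with two actions, horizon $H$, bounded rewards and a simulator, in which the operator's own Q-function is linear in $d$ known features. We prove that $(i)$ for softmax at any fixed inverse temperature $\tau\ge1$, coming within $H/20$ of the value of the softmax policy takes $2^{\Omega(\min(d,H))}$ queries in the worst case, and $(ii)$ for max, constant accuracy takes $2^{\Omega(\sqrt{\min(d,H)})}$ queries, while $2^{O(\sqrt{H\log 2d})}$ times a polynomial suffice. To our knowledge, the lower bound in $(ii)$ is the first superpolynomial query bound for a linear $Q^*$ with a constant number of actions. Polynomially many queries suffice for mellowmax, as is essentially known, and also for softmax if all action gaps are at most $1.27/\tau$. For $d=H$, the three operators therefore have three different worst-case complexities, and softmax has the largest.

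## 1. Introduction

Value-based reinforcement learning relies on a backup that turns the action values of a state into one number. Bellman's equation uses the max. Two common replacements are the softmax, which averages the action values with Boltzmann weights, and the mellowmax, which takes their log-mean-exp (Asadi & Littman, 2017).

Song, Parr & Carin (2019) found that either replacement improves deep Q-networks while the exploration rule is held fixed. Softmax did about as well as mellowmax, although it is not a non-expansion. Their theory bounds the error of tabular softmax iteration and the overestimation of a single backup. It leaves two questions about function approximation. Can a softer operator make learning easier, apart from any effect on exploration? And does the expansiveness of softmax matter?

We answer both in a standard worst-case model. The learner has a simulator, so it can sample any state and action. It also has $d$ features that represent the Q-function of the chosen operator exactly. For episodic problems with horizon $H$, two actions and rewards in $[-1,1]$, we show the following.

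- **Softmax is exponentially hard.** For each fixed $\tau\ge1$, it takes $2^{\Omega(\min(d,H))}$ queries to come within $H/20$ of the value of the softmax policy. The exponent is tight up to a logarithmic factor, and up to a constant factor when $d=H$.
- **Max is hard, with a smaller exponent.** Constant accuracy takes $2^{\Omega(\sqrt{\min(d,H)})}$ queries, and $2^{O(\sqrt{H\log 2d})}$ times a polynomial suffice. Earlier query lower bounds for a linear $Q^*$ needed a growing number of actions (Weisz et al., 2021b; 2022). The case of a fixed number of actions with stochastic transitions has, to our knowledge, remained open.
- **Smooth non-expansions are easy.** Polynomially many queries suffice. For mellowmax this is essentially due to Foster et al. (2025). It also covers softmax when all action gaps are at most $1.27/\tau$, a restriction under which max remains hard.

Softening can thus remove a superpolynomial barrier, but expansiveness can create a larger one. These are worst-case statements, and they do not predict performance on a particular benchmark.

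Section 2 sets up the model. Sections 3 and 4 treat softmax and max. Section 5 shows when softening helps, and Section 6 compares the operators. Related work and open problems are in Sections 7 and 8. All proofs are in the Supplemental Material.

## 2. Background and Notation

We consider undiscounted episodic Markov decision processes (MDPs). The finite state space is partitioned into layers $1,\dots,H$, and the initial state is $s_1$. Each state has two actions, $0$ and $1$. An action produces a random reward $r\in[-1,1]$, and then either leads to a random state $s'$ in a later layer or ends the episode. We write $V^\pi$ for the value of a policy $\pi$.

A backup is a function $F:\mathbb R^2\to\mathbb R$. Its Q-function is defined by backward induction:

$$Q_F(s,a)=\mathbb E\big[r+V_F(s')\mid s,a\big],\qquad V_F(s)=F\big(Q_F(s,0),Q_F(s,1)\big),$$

with value $0$ after termination. Besides $F=\max$, which gives $Q^*$, we consider

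$$\mathrm{sm}_\tau(u,v)=\frac{ue^{\tau u}+ve^{\tau v}}{e^{\tau u}+e^{\tau v}},\qquad \mathrm{mm}_\omega(u,v)=\frac1\omega\log\frac{e^{\omega u}+e^{\omega v}}2 .$$

Each of the three has a policy $\pi_F$. For max, it is greedy. For softmax and mellowmax, it is the Boltzmann policy of $Q_F$ at inverse temperature $\tau$ or $\omega$. For max and softmax, $V^{\pi_F}=V_F$.

A planner is given the states, their layers and a feature map $\phi(s,a)\in\mathbb R^d$. A query names any pair $(s,a)$ and returns a fresh sample of $(r,s')$. Queries may be adaptive, and computation is not restricted.

**Definition 1.** An MDP with features is *$F$-realizable* if some $\theta\in\mathbb R^d$ satisfies $Q_F(s,a)=\phi(s,a)^T\theta$ for all $(s,a)$. The query complexity $N_F(d,H,\varepsilon)$ is the least $N$ for which some planner, on every $F$-realizable instance, makes at most $N$ queries and returns a policy $\hat\pi$ with

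$$\mathbb E\,V^{\hat\pi}(s_1)\ \ge\ V^{\pi_F}(s_1)-\varepsilon .$$

Each operator is thus granted features that fit its own Q-function, and the planner need only compete with that operator's own policy. Our lower bounds also hold if the planner may spend some of its queries while acting.

**Notation.** Let $\ell(g)=g/(1+e^g)$ for $g\ge0$, so that

$$\mathrm{sm}_1(u,v)=\max(u,v)-\ell(|u-v|),\qquad \ell'(g)=\frac{1-(g-1)e^g}{(1+e^g)^2}.\tag{1}$$

The function $\ell$ increases up to $g_*\approx1.278$, the root of $(g-1)e^g=1$, and decreases afterwards. We use the bounds $\ell<0.28$, $\ell(g)\le e^{-g/2}$, $|\ell'|\le1/2$ and $\ell(2)>1/5$.

## 3. The Softmax Bellman Operator

We first measure how much repeated softmax backups can expand a small difference. Consider a chain in which the agent either continues with reward $\ell(2)$ or quits with reward $\ell(2)-2$. At $\tau=1$, one backup maps a continuation value $z\ge0$ to $z+\ell(2)-\ell(2+z)$. Zero is a fixed point of this map, and it is unstable.

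**Lemma 2.** *Let $n\ge1$, $A_0=e^{-n}$ and $A_k=A_{k-1}+\ell(2)-\ell(2+A_{k-1})$. There is an absolute constant $C_0$ such that, for all $k\ge1$,*

$$0<A_k-A_{k-1}<1\qquad\text{and}\qquad A_k\ge k\,\ell(2)-C_0n .$$

A chain can therefore store a bit that has a large effect on its softmax value and almost no effect on any sample. This alone makes softmax values hard to estimate. It does not make planning hard, because the best policy in the chain is always to continue.

### 3.1 Query Complexity for Softmax

**Theorem 3.** *Fix $\tau\ge1$.*

*$(I)$ There is $c_\tau>0$ such that, whenever $\min(d,H)$ is large enough in terms of $\tau$,*

$$N_{\mathrm{sm}_\tau}(d,H,H/20)\ \ge\ 2^{\,c_\tau\min(d,H)} .$$

*$(II)$ For $0<\varepsilon\le1$,*

$$N_{\mathrm{sm}_\tau}(d,H,\varepsilon)\ \le\ \min\Big\{2^{O(H)}\,\mathrm{poly}(d,\tau,1/\varepsilon),\ (2d\tau H/\varepsilon)^{O(d)}\Big\}.$$

By Eq. (1), the softmax policy is within $0.28H/\tau$ of optimal. The loss $H/20$ in part $(I)$ does not shrink with $\tau$. Hence the hardness is not caused by asking for more accuracy than softmax itself provides.

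The hard instances hide a word $\xi$ of length $n$ over an alphabet of constant size. The agent spells a word $x$ one bit at a time. Let $t(x)$ be the fraction of positions at which $x$ and $\xi$ agree. Using Lemma 2, we give each position and symbol a state whose value is $A$ if the symbol is correct there, and $0$ otherwise.

The main step is to build a state whose value is affine in $t$ with slope much larger than $A$. Suppose we already have a state of value $\alpha+\beta t$. Let the agent choose between this state and the state for a random position of $x$. For a typical word $t$ is small, so the choice is worth

$$At+(1-t)(\alpha+\beta t).$$

The slope has grown, but a concave term $-\beta t^2$ has appeared. A choice between the value $At$ and a uniformly random threshold gives a convex quadratic in $t$. A suitable random mixture of the two choices is affine again, and keeps most of the added slope.

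These identities hold only for typical words. The remaining words are exponentially rare, and for them the MDP pays the affine value directly. The softmax policy collects nearly the value at $t=1$. A planner that never meets a rare word collects only a fraction of it.

## 4. The Max Operator with Two Actions

Max is a non-expansion, so Lemma 2 has no analogue for it. However, max is invariant under rescaling, and the construction above works at every amplitude $A$, however small. We use it to turn hidden bits of amplitude $A$ into hidden bits of amplitude at least $2A$. Each doubling costs $O(n)$ layers, so $n$ doublings fit into horizon $O(n^2)$.

**Theorem 4.** *$(I)$ There is an absolute constant $c>0$ such that, whenever $\min(d,H)$ is large enough,*

$$N_{\max}(d,H,1/16)\ \ge\ 2^{\,c\sqrt{\min(d,H)}} .$$

*This holds even for instances with $0\le Q^*\le1$.*

*$(II)$ For $0<\varepsilon\le1$,*

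$$N_{\max}(d,H,\varepsilon)\ \le\ 2^{O(\sqrt{H\log 2d})}\,\mathrm{poly}(d,H,1/\varepsilon).$$

Part $(I)$ needs stochastic transitions, and it needs $V^*$ to be nonlinear in the features. With a fixed number of actions, polynomially many queries suffice if $V^*$ is linear (Weisz et al., 2021a), or if $Q^*$ is linear and transitions are deterministic (Weisz et al., 2022).

Part $(II)$ shows that the square root of $H$ cannot be removed. The planner refits the features only once every $B$ layers and uses multilevel sampling in between. Sampling costs a factor $2^{O(B)}$, and refitting costs a factor $d^{O(H/B)}$. This method does not help softmax, whose errors can grow between refits as well.

## 5. When Does Softening Help?

Theorem 3 exploits expansiveness, and Theorem 4 exploits a kink. If both are absent, planning is tractable. Call $F$ a *$\Lambda$-smooth non-expansion* if $F(u,v)=v+\psi(u-v)$, where $\psi(0)=0$, $0\le\psi'\le1$ and $\psi'$ is $\Lambda$-Lipschitz.

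**Theorem 5.** *Let $F$ be a $\Lambda$-smooth non-expansion, let $0<\delta\le\min\{1,1/(4dH\Lambda)\}$, and let $0<\zeta\le1/2$. On $F$-realizable instances, $O(d^3H^6\delta^{-2}\log(dH/\zeta))$ queries give an estimate with $\|\hat Q-Q_F\|_\infty\le\delta$ with probability at least $1-\zeta$.*

The reason is that an error $\delta$ in later layers biases a suitable rollout by only $O(H\Lambda\delta^2)$, which is small enough to survive extrapolation. Foster et al. (2025) exploit this effect for KL regularization. We include a short proof in the general form needed for the next statement.

**Corollary 6.** *Let $0<\varepsilon\le1$.*

*$(I)$ $N_{\mathrm{mm}_\omega}(d,H,\varepsilon)\le\mathrm{poly}(d,H,\omega,1/\varepsilon)$.*

*$(II)$ Let $\tau\ge1$, and restrict attention to instances with $|Q_F(s,0)-Q_F(s,1)|\le g_*/\tau$ at every state. For $F=\mathrm{sm}_\tau$, $\mathrm{poly}(d,H,\tau,1/\varepsilon)$ queries suffice. For $F=\max$ and $\varepsilon=1/(16\tau)$, the lower bound of Theorem 4 still holds.*

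Part $(II)$ is a provable advantage of softmax over max under function approximation. Since both planners have a simulator, it owes nothing to exploration.

## 6. A Comparison of the Three Operators

Fix $\tau\ge1$, $\omega>0$ and $0<\varepsilon\le1/16$, and let $d=H\to\infty$. Table 1 collects the resulting bounds.

**Table 1.** Worst-case query complexity with two actions and $d=H$.

| Operator | Non-expansion | Smooth | $\log N_F$ |
|---|---|---|---|
| Mellowmax | Yes | Yes | $O(\log H)$ |
| Max | Yes | No | $\Omega(\sqrt H)$ and $O(\sqrt{H\log H})$ |
| Softmax | No | Yes | $\Theta(H)$ |

Song et al. (2019) observe that a softmax backup can be reproduced by a mellowmax backup, if its parameter is allowed to depend on the Q-values. With the parameters fixed, the two operators lie at opposite ends of the table.

There is also a trade-off. Softmax approaches max exponentially fast as the action gap grows, because $\ell$ decays to zero. That same decay drives Lemma 2. The loss of mellowmax relative to max increases with the gap, which makes it less accurate at large gaps but keeps it a non-expansion.

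## 7. Related Work

Littman (1996) showed that softmax is not a non-expansion, and Asadi & Littman (2017) gave an MDP in which it has several fixed points. Lemma 2 is a quantitative form of that instability. Song et al. (2019) and Pan et al. (2019) bound the distance from the softmax iterates to the optimal values. Lu et al. (2026) use a softmax Bellman equation for tabular inference under an identification condition. None of these works gives a query lower bound under function approximation.

For a linear $Q^*$, Weisz et al. (2021b) proved an exponential lower bound with exponentially many actions. Weisz et al. (2022) obtained a bound exponential in $\min(d^{1/4},H^{1/2})$, with a number of actions of that order. We borrow from these papers the ideas of a geometrically shrinking signal, of rare transitions that reveal the secret, and of values that are polynomials in a Hamming distance. The new ingredients are the cancellation of quadratic terms in Lemma A2 and its combination with Lemma 2. Wang et al. (2021) prove an online lower bound with a constant action gap and many actions. Kane et al. (2022) prove conditional computational hardness with few actions.

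On the algorithmic side, Grill et al. (2019) linearize a smooth backup to speed up entropy-regularized planning. Foster et al. (2025) obtain polynomial guarantees when the optimal KL-regularized Q-function is linear and the learner can reset to visited states. We claim no novelty for the mellowmax row of Table 1. Our sampling subroutine is a version of multilevel Monte Carlo (Giles, 2008), which Beck et al. (2025) apply to Bellman equations.

## 8. Conclusion and Future Work

With two actions, a simulator and linear realizability, the backup operator determines the worst-case query complexity. For $d=H$, it is polynomial for mellowmax, exponential in roughly $\sqrt H$ for max, and exponential in $H$ for softmax. Softmax becomes polynomial when all action gaps lie in the range where it is monotone.

Three questions remain. The dependence on $d$ for max is not determined when $d\ll H$. We do not know the complexity of softmax when the gaps are bounded by a constant larger than $g_*/\tau$. Finally, we have treated only the episodic setting, and the dependence on a discount factor deserves its own study.

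---

# Supplemental Material

## A1. Tools for the Lower Bounds

Let $q$ be a power of two and let $n$ be a multiple of $q$. A *word* is an element of $[q]^n$. The secret $\xi$ is a uniformly random word. Define

$$\theta_{ic}=\mathbf 1\{\xi_i=c\},\qquad t(x)=\frac1n\sum_{i=1}^n\theta_{ix_i},\qquad w=\frac2q .$$

A word $x$ is *typical* if $w/4\le t(x)\le3w/4$. Since $\mathbb E\,t(x)=w/2$, Hoeffding's inequality gives, for every fixed $x$,

$$\Pr_\xi[x\text{ is not typical}]\le2e^{-n/(2q^2)}.\tag{A1}$$

We construct MDPs $\mathcal M_\xi$, one for each secret, and a *null* MDP $\mathcal M_0$, all with the same states and layers.

When we call a Q-value affine or quadratic in $\theta$, its coefficients may depend on the state and action, but not on $\xi$. Because $\sum_c\theta_{1c}=1$, affine functions are linear in $\theta$, and quadratic functions are linear in $\theta\otimes\theta$. The coefficients then form one feature map for the whole family, of dimension $qn$ or $(qn)^2$. Unused dimensions and layers are left empty.

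An action *pays $v$* if it gives reward $v$ and ends the episode. We allow large payments for now and remove them in Section A2. Unspecified rewards are zero. If only one behavior is described at a state, both actions have it.

A pair $(s,a)$ is *sensitive* if its law of $(r,s')$ in some $\mathcal M_\xi$ differs from its law in $\mathcal M_0$. Its *leak* is the total variation distance between these laws, averaged over $\xi$.

**Lemma A1.** *Suppose that all leaks are at most $p$, and that every trajectory of $\mathcal M_0$ contains at most $R$ sensitive pairs. Suppose also that all returns lie in $[-H_0,H_0]$, and that every policy has value at most $U$ in $\mathcal M_0$. Then any planner making at most $N$ queries has expected return at most $U+2H_0(N+R)p$ in $\mathcal M_\xi$, on average over $\xi$.*

*Proof.* Run the planner and one episode of its policy in both $\mathcal M_0$ and $\mathcal M_\xi$. Use the same internal randomness, and couple the responses maximally until they first differ.

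Let $Z_m$ be the $m$-th pair used in the null run. The first difference occurs at step $m$ with probability at most the expected total variation distance at $Z_m$. The law of $Z_m$ does not depend on $\xi$. Averaged over $\xi$, this probability is therefore at most $p\Pr[Z_m\text{ is sensitive}]$.

Summing over $m$, the runs differ with probability at most $(N+R)p$. When they differ, the returns differ by at most $2H_0$. The argument is unchanged if queries are interleaved with the episode. ∎

The next lemma is the construction outlined in Section 3.1.

**Lemma A2.** *Let $M\ge2$ and $q\ge16M^2$, and let $n$ be large enough in terms of $q$. Let either $F=\max$ and $A>0$, or $F=\mathrm{sm}_1$ and $A\ge n$. Suppose that states $L_{ic}$ are given, with $V_F(L_{ic})=A\theta_{ic}$ in every $\mathcal M_\xi$. Then one can place at most $4M+2$ layers before them, containing a state $G(x)$ for each word $x$, with the following properties.*

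*$(i)$ $V_F(G(x))=\alpha+\beta t(x)$ for all $x$ and $\xi$, with constants $0\le\alpha\le wA/2$ and $MA\le\beta\le(M+1)A$. For $F=\max$, the ratio $\beta/A$ does not depend on $A$.*

*$(ii)$ Every new Q-value is affine in $\theta$.*

*$(iii)$ A trajectory contains at most $2M$ new sensitive pairs. Each has leak at most*

$$p_n=2e^{-n/(2q^2)}+6e^{-n/(4q)} .$$

*$(iv)$ The new payments come from a finite list in $[0,(M+2)A]$ that does not depend on $\xi$. All other new rewards lie in $\{0,\pm1\}$. In $\mathcal M_0$, the new payments are at most $wA$ and the other new rewards vanish.*

*Proof.* Put $J=wn$, which is an integer. Write $t=t(x)$ and $j=nt$. A typical word has $J/4\le j\le3J/4$.

The state $G_0(x)$ moves to $L_{ix_i}$ for a uniformly random $i$. Its value is $\alpha_0+\beta_0t$, with $\alpha_0=0$ and $\beta_0=A$.

*Threshold states.* For $\kappa\in\{\frac12,\frac32,\dots,J-\frac12\}$, create a state $T(x,\kappa)$. Action 0 moves to $G_0(x)$, and action 1 pays $A\kappa/n$. Both Q-values are affine in $\theta$.

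For an integer $0\le j\le J$, we have $\sum_{\kappa<j}(j-\kappa)=j^2/2$. For uniformly random $\kappa$, it follows that

$$\mathbb E_\kappa\max(At,A\kappa/n)=\frac An\Big(\frac J2+\frac{j^2}{2J}\Big)=\frac{wA}2+\frac{A}{2w}t^2 .$$

For softmax, Eq. (1) subtracts $J^{-1}\sum_\kappa\ell(A|j-\kappa|/n)$ from this quantity. Since $j$ is an integer, extending the sum to all half-integers gives a constant:

$$\lambda=\frac1J\sum_{\kappa\in\mathbb Z+1/2}\ell(A|\kappa|/n)\ \le\ \frac4J .$$

Here we used $A\ge n$ and $\ell(g)\le e^{-g/2}$. If $x$ is typical, every added term has $|j-\kappa|\ge J/4$, so the added terms sum to at most $6e^{-J/8}$. For max, set $\lambda=0$.

In both cases $\alpha_*=wA/2-\lambda$ lies in $[0,wA/2]$. For typical $x$,

$$\mathbb E_\kappa V_F(T(x,\kappa))=\alpha_*+\frac A{2w}t^2+e_1,\qquad|e_1|\le6e^{-J/8}.\tag{A2}$$

*Comparison states.* Suppose that $G_r(x)$ has value $\alpha_r+\beta_rt$ for all $x$ and $\xi$, where $0\le\alpha_r\le wA/2$ and $A\le\beta_r<MA$. Create states $C_r(x,i)$. Action 0 moves to $L_{ix_i}$, and action 1 moves to $G_r(x)$. Again both Q-values are affine.

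For typical $x$,

$$wA/4\ \le\ \alpha_r+\beta_rt\ \le\ MwA\ \le\ A/2 .$$

Thus action 0 is better exactly when $x_i=\xi_i$, and the gap is always at least $wA/4$. For softmax, this gap is at least $J/4$. Averaging over $i$ gives

$$\mathbb E_iV_F(C_r(x,i))=\alpha_r+(A+\beta_r-\alpha_r)t-\beta_rt^2+e_2,\qquad|e_2|\le e^{-J/8}.\tag{A3}$$

For max, $e_1=e_2=0$.

*Cancellation.* Let $\rho=1/(1+2w\beta_r/A)$, so that $\rho\beta_r=(1-\rho)A/(2w)$. Multiply Eq. (A3) by $\rho$ and Eq. (A2) by $1-\rho$, and add. The terms in $t^2$ cancel. What remains is $\alpha_{r+1}+\beta_{r+1}t+e$, where $|e|\le6e^{-J/8}\le1$ and

$$\alpha_{r+1}=\rho\alpha_r+(1-\rho)\alpha_*,\qquad\beta_{r+1}=\rho(A+\beta_r-\alpha_r).$$

Define $G_{r+1}(x)$ in $\mathcal M_\xi$ as follows.

- If $x$ is typical, it moves to a uniformly random $C_r(x,i)$ with probability $\rho$, and to a uniformly random $T(x,\kappa)$ otherwise. Independently, it gives reward $-\mathrm{sign}(e)$ with probability $|e|$, and reward $0$ otherwise.
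- If $x$ is not typical, it pays $\alpha_{r+1}+\beta_{r+1}t$.

In either case, both Q-values equal $\alpha_{r+1}+\beta_{r+1}t$ exactly. In $\mathcal M_0$, the state always makes the first kind of transition and gives no reward. By Eq. (A1) and $J/8=n/(4q)$, its leak is at most $p_n$.

*Growth of the slope.* Clearly $0\le\alpha_{r+1}\le wA/2$ and $\beta_{r+1}\le\beta_r+A$. Since $1-\rho\le2wM$ and $w\le1/(8M^2)$,

$$\beta_{r+1}\ \ge\ \beta_r+A-\frac{wA}2-2wM(M+1)A\ \ge\ \beta_r+\frac A2 .$$

Stop at the first $r$ with $\beta_r\ge MA$, and set $G=G_r$. Then $r\le2M$. Each stage adds two layers, and $G_0$ and the threshold states add two more. Only the states $G_1,\dots,G_r$ have new sensitive pairs. For max, the recursion is homogeneous in $A$. This proves $(i)$–$(iv)$. ∎

Identify each symbol with a binary string of length $\log_2q$. A *spelling tree* is a binary tree of depth $n\log_2q$ whose leaves are indexed by words. At a prefix $\sigma$, action $a$ appends the bit $a$. The tree has no rewards and no sensitive pairs. Let $\sigma_i$ denote the part of $\sigma$ that belongs to the $i$-th symbol; it may be empty.

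**Lemma A3.** *Suppose that leaf $x$ has value $u+\beta t(x)$, where $u$ and $\beta\ge0$ do not depend on $x$. Then*

$$V_F(\sigma)=u+\sum_{i=1}^nf_\beta(\sigma_i,\xi_i),$$

*where $f_\beta$ depends only on $F,\beta,n,q$. For max, $f_\beta(z,c)=(\beta/n)\mathbf 1\{z\text{ is a prefix of }c\}$, and the root has value $u+\beta$. For $\mathrm{sm}_1$, the root has value at least $u+\beta-n\log_2q$.*

*Proof.* For a complete symbol $z$, set $f_\beta(z,c)=(\beta/n)\mathbf 1\{z=c\}$. For shorter $z$, set $f_\beta(z,c)=F(f_\beta(z0,c),f_\beta(z1,c))$.

The two children of a node differ in only one summand, and $F$ commutes with adding a constant to both arguments. The formula follows by backward induction, and the expression for max is immediate. For softmax, follow the path that spells $\xi$. By Eq. (1), each backup along it loses less than 1. ∎

## A2. Proof of the Lower Bound for Softmax

*Proof of Lemma 2.* By Eq. (1), $\ell'<0$ on $[2,\infty)$. Hence there is an absolute constant $c_0>0$ such that

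$$c_0\min(z,1)\ \le\ \ell(2)-\ell(2+z)\ <\ 1\qquad(z\ge0).$$

This proves the first claim. It also shows that $A_k\ge1$ after $k_0=\lceil n/\log(1+c_0)\rceil$ steps, and that $A_{k_0+i}\ge c_0i$. Therefore

$$\sum_{k\ge0}\ell(2+A_k)\ \le\ k_0+\sum_{i\ge0}e^{-c_0i/2}\ \le\ C_0n .$$

Summing the recursion gives the second claim. ∎

*Proof of Theorem 3 $(I)$.* We construct the instances for $\mathrm{sm}_1$ and rescale them at the end.

*Parameters.* Let $M=3\tau$, and let $q$ be the least power of two with $q\ge16M^2$. Let $n$ be the largest multiple of $q$ satisfying

$$qn\le d,\qquad(C_0+\log_2q)\,n\le H/18 .$$

Then $n=\Omega_\tau(\min(d,H))$. In Lemma 2, let $K$ be the largest index with $A_K\le H/17$, and put $A=A_K$. For large $H$,

$$A\ \ge\ H/18\ \ge\ (C_0+\log_2q)\,n,\qquad K\ \le\ \frac{A+C_0n}{\ell(2)}\ \le\ 10A.\tag{A4}$$

*Construction.* For each $i$ and $c$, create a chain of states $(i,c,k)$ with $0\le k\le K$. The state $(i,c,0)$ gives a Bernoulli reward and terminates. The mean of this reward is $e^{-n}\theta_{ic}$ in $\mathcal M_\xi$, and $0$ in $\mathcal M_0$. For $k\ge1$, action 0 gives reward $\ell(2)$ and moves to $(i,c,k-1)$, while action 1 pays $\ell(2)-2$.

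By Eq. (1) and induction, $(i,c,k)$ has value $A_k\theta_{ic}$. All Q-values in the chains are therefore affine in $\theta$.

Apply Lemma A2 with $L_{ic}=(i,c,K)$. Add a spelling tree whose leaves are the states $G(x)$, and let $s_1$ be its root. Since

$$f_\beta(\sigma_i,\xi_i)=\sum_cf_\beta(\sigma_i,c)\,\theta_{ic},$$

Lemma A3 shows that the Q-values in the tree are affine as well. The family is thus realizable in dimension $qn\le d$.

*The value gap.* By Lemma A3, the softmax value of $s_1$ in each $\mathcal M_\xi$ is at least $MA-n\log_2q$. In $\mathcal M_0$, every trajectory ends either at a threshold payment or in a chain. Its return is at most

$$\max\{wA,\ K\ell(2)\}\ \le\ A+C_0n .$$

By Eq. (A4), the difference between these bounds is at least $(M-2)A\ge\tau A$.

*Normalization.* Divide all rewards by $\tau$. Since $\mathrm{sm}_\tau(u/\tau,v/\tau)=\mathrm{sm}_1(u,v)/\tau$, the family becomes $\mathrm{sm}_\tau$-realizable. The value gap is now at least $A\ge H/18$. Payments have absolute value at most $(M+2)A/\tau\le5A$, and all other rewards lie in $[-1,1]$.

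Replace each payment $v$ by a move into a corridor of $\lceil5A\rceil$ states, labeled by $v$. Each state of the corridor gives reward $v/\lceil5A\rceil$ under both actions. The list of possible payments does not depend on $\xi$, so all instances have the same corridors. The Q-values in a corridor are known constants. This replacement changes no other Q-value and increases no leak.

All rewards now lie in $[-1,1]$. For large $H$, the number of layers is at most

$$n\log_2q+(4M+2)+(K+1)+\lceil5A\rceil\ \le\ 16A+4M+4\ \le\ 17A\ \le\ H .$$

*Conclusion.* Apply Lemma A1 with $R=2M+1$, $p=p_n$ and $H_0=H$. The ends of the chains have leak at most $e^{-n}\le p_n$. A planner that meets Definition 1 with $\varepsilon=H/20$ must satisfy

$$2H(N+R)\,p_n\ \ge\ \frac H{18}-\frac H{20}.$$

Hence $N\ge1/(360p_n)-R=2^{\Omega_\tau(n)}$. ∎

## A3. Proof of the Lower Bound for Max

*Proof of Theorem 4 $(I)$.* Take $M=3$ and $q=256$. Let $n$ be the largest multiple of $q$ with $(qn)^2\le d$ and $9n^2\le H$. Let $\mu=\beta/A-1$, with $\beta/A$ as in Lemma A2, so that $2\le\mu\le3$.

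A *literal* is one of the functions $\theta_{ic}$ or $1-\theta_{ic}$. For each level $m=0,\dots,n$ and each literal $y$, we construct a state $L_m(y)$ such that

$$V^*(L_m(y))=\tfrac14\mu^{m-n}\,y\ \text{ in }\mathcal M_\xi,\qquad V^*(L_m(y))\le0\ \text{ in }\mathcal M_0.\tag{A5}$$

The state $L_0(y)$ gives a Bernoulli reward and terminates. The mean is $\mu^{-n}y/4$ in $\mathcal M_\xi$, and $0$ in $\mathcal M_0$. Its leak is at most $2^{-n}\le p_n$.

*From level $m$ to level $m+1$.* Put $A=\mu^{m-n}/4$, which is at most $1/8$. Apply Lemma A2 to the states $L_m(\theta_{ic})$, obtaining $G(x)$, $\alpha$ and $\beta$.

For each literal $y$ and word $x$, create a state $D(y,x)$. Action 0 gives reward $-\alpha$ and moves to $G(x)$. Action 1 moves to $L_m(1-y)$. The two Q-values are $\beta t(x)$ and $A(1-y)$.

If $x$ is typical, then $0\le\beta t(x)\le3wA\le A$. Since $y\in\{0,1\}$, it follows that

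$$V^*(D(y,x))=A(1-y)+y\beta\,t(x).\tag{A6}$$

Create another state $W(y,x)$. If $x$ is typical, it moves to $D(y,x)$. Otherwise, it pays the right side of Eq. (A6). In $\mathcal M_0$, it always moves to $D(y,x)$. Its leak is at most $p_n$. In every $\mathcal M_\xi$, its Q-values equal the right side of Eq. (A6), which is quadratic in $\theta$.

For each $y$, add a spelling tree with leaves $W(y,x)$. Apply Lemma A3 with offset $A(1-y)$ and slope $y\beta$. The value at a prefix $\sigma$ is

$$A(1-y)+\frac{y\beta}n\sum_{i=1}^n\mathbf 1\{\sigma_i\text{ is a prefix of }\xi_i\},$$

which is again quadratic in $\theta$. At the root, it equals $A+(\beta-A)y=A+\mu Ay$.

Let $L_{m+1}(y)$ give reward $-A$ and move to this root. This gives the first part of Eq. (A5).

For the second part, consider $\mathcal M_0$. By induction and Lemma A2 $(iv)$, every $G(x)$ has optimal value at most $wA$. The same bound then holds for the states $D$ and $W$, and for the roots. Thus $L_{m+1}(y)$ has value at most $wA-A\le0$.

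*Conclusion.* Let $s_1$ move to $L_n(\theta_{11})$ or $L_n(1-\theta_{11})$ with equal probability. Then $V^*(s_1)=1/8$ in every $\mathcal M_\xi$, while $V^*(s_1)\le0$ in $\mathcal M_0$.

All Q-values are at most quadratic in $\theta$, so the family is realizable in dimension $(qn)^2\le d$. Since $A\le1/8$ at every step, they lie in $[0,5/8]$, and all rewards lie in $[-1,1]$. Each level uses $8n+O(1)$ layers, so for large $n$ there are at most $9n^2\le H$ layers.

Apply Lemma A1 with $R=H_0=9n^2$. A planner with $\varepsilon=1/16$ must satisfy

$$18n^2(N+9n^2)\,p_n\ \ge\ 1/16 .$$

Hence $N\ge2^{\Omega(n)}$, where $n=\Omega(\sqrt{\min(d,H)})$. ∎

## A4. Proofs of the Upper Bounds

We use two standard facts.

*Fitting.* Any finite set of pairs contains at most $d$ *core pairs* such that every feature vector in the set is a combination of theirs, with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume and apply Cramer's rule (Awerbuch & Kleinberg, 2008). Extend estimates from the core pairs using the same coefficients. By realizability, on the whole set,

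$$|\hat Q-Q_F|\ \le\ \text{the sum of the absolute errors at the core pairs}.\tag{A7}$$

*From values to policies.* Suppose that $\|\hat Q-Q_F\|_\infty\le\delta$. For max, the greedy policy of $\hat Q$ loses at most $2H\delta$. The Boltzmann policies of $\hat Q$ and $Q_F$ at inverse temperature $\tau$ differ by at most $\tau\delta/2$ in total variation at each state. By coupling, their values differ by at most $\tau H^2\delta$.

**Lemma A4.** *Let $F$ be max or softmax. Consider a block of at most $B$ consecutive layers. Assign known values in $[-H,H]$ to all later states, and let $\tilde Q$ and $\tilde V$ be the exact $F$-backups of those values through the block. For $0<\eta\le H$, any $\tilde Q(s,a)$ in the block can be estimated with root mean square error at most $\eta$, using $2^{O(B)}(H/\eta)^5$ queries.*

*Proof.* Since $|\ell'|\le1/2$, the backup $F$ is 2-Lipschitz in the Euclidean norm, at any temperature.

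For $m\ge0$, we define recursive estimators $X_m(s,a)$ and $Y_m(s)$. Beyond the block, $Y_m$ returns the assigned value, or $0$ after termination. Inside the block,

$$Y_m(s)=F\big(X_m(s,0),X_m(s,1)\big),\qquad X_m(s,a)=\sum_{k=0}^m\bar D_k .$$

Here $\bar D_k$ is the average of $16^{m-k}$ independent copies of $D_k$. Each copy draws a fresh $(r,s')$ and uses fresh recursive calls, with

$$D_0=r+Y_0(s'),\qquad D_k=Y_k(s')-Y_{k-1}(s')\quad(k\ge1).$$

We claim that if at most $h$ layers of the block remain, then $Y_m$ has $L^2$ error at most $2H\,20^h2^{-m}$ and uses at most $12^h32^m$ queries. This is clear for $h=0$.

For the inductive step, put $E=2H\,20^{h-1}$. The mean of $X_m$ telescopes to $\mathbb E[r+Y_m(s')]$, so its bias is at most $E2^{-m}$. We also have $\|D_k\|_2\le3E2^{-k}$ for every $k$. For $k=0$, this uses $|r+\tilde V(s')|\le2H$. The standard deviation of $X_m$ is therefore at most

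$$\sum_{k=0}^m3E\,2^{-k}4^{-(m-k)}\ \le\ 6E\,2^{-m}.$$

So $X_m$ has error at most $7E2^{-m}$, and $Y_m$ has error at most $2\sqrt2\cdot7E2^{-m}\le20E2^{-m}$. The number of queries used by $Y_m$ is at most

$$2\sum_{k=0}^m16^{m-k}\big(1+2\cdot12^{h-1}32^k\big)\ \le\ 12^h32^m .$$

This proves the claim, and the same bounds hold for $X_m$. Finally, take the least $m$ with $2^m\ge2H\,20^B/\eta$. ∎

*Proof of Theorem 4 $(II)$.* Divide the layers into $P=\lceil H/B\rceil$ blocks, where $B=\lceil\sqrt{H\log2d}\,\rceil$, and process the blocks backward. For each block, assign to every later state the value $\max_a\hat Q(s,a)$, clipped to $[-H,H]$. Apply Lemma A4 at the core pairs of the block, and fit.

Let $\delta_i$ be the largest error of $\hat Q$ on blocks $i,\dots,P$, and set $\delta_{P+1}=0$. Because max is a non-expansion, $|\tilde Q-Q^*|\le\delta_{i+1}$ on block $i$. By Eq. (A7),

$$\mathbb E\delta_i\le d\,(\mathbb E\delta_{i+1}+\eta),\qquad\text{so}\qquad\mathbb E\delta_1\le Pd^P\eta .$$

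Take $\eta=\varepsilon/(2HPd^P)$ and return the greedy policy. Its expected loss is at most $\varepsilon$. The number of queries is at most

$$Pd\,2^{O(B)}\big(2H^2Pd^P/\varepsilon\big)^5 .$$

Since $P\le\sqrt{H/\log2d}+1$, this has the stated form. ∎

*Proof of Theorem 3 $(II)$.* For the first bound, treat all layers as one block. Apply Lemma A4 at its core pairs with $\eta=\varepsilon/(d\tau H^2)$, fit, and return the Boltzmann policy.

For the second bound, note that the Q-values of the core pairs lie in $[-H,H]$. Enumerate them on a grid of mesh $\varepsilon/(2d\tau H^2)$. This gives $(2d\tau H/\varepsilon)^{O(d)}$ candidate fits. The Boltzmann policy of one of them has value at least $V^{\pi_F}(s_1)-\varepsilon/2$.

Evaluate all candidate policies by rollouts, to accuracy $\varepsilon/8$, with total failure probability at most $\varepsilon/(8H)$. Return the one with the best estimate. Its expected loss is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$. By Hoeffding's inequality, the number of queries is within the stated bound. ∎

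*Proof of Theorem 5.* Process the layers backward. Assume that $|\hat Q-Q_F|\le\delta$ on all later layers. On those layers, define a policy and a bonus by

$$\pi(0\mid s)=\psi'\big(\hat Q(s,0)-\hat Q(s,1)\big),\qquad b(s)=F\big(\hat Q(s,\cdot)\big)-\sum_a\pi(a\mid s)\,\hat Q(s,a).$$

This is a valid policy because $0\le\psi'\le1$. Taylor's theorem gives

$$\Big|V_F(s)-b(s)-\sum_a\pi(a\mid s)\,Q_F(s,a)\Big|\ \le\ 2\Lambda\delta^2.\tag{A8}$$

From each core pair of the current layer, roll out $\pi$, adding up the rewards and the bonuses of the later states. By Eq. (A8), the expected total differs from $Q_F$ by at most $2H\Lambda\delta^2\le\delta/(2d)$.

Since $F$ lies between its two arguments, $|Q_F|\le H$ and $|b|\le4H$. Each total is thus at most $5H^2$ in absolute value. By Hoeffding's inequality, $O(d^2H^4\delta^{-2}\log(dH/\zeta))$ rollouts estimate its mean within $\delta/(2d)$, except with probability $\zeta/(dH)$.

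Eq. (A7) then gives error at most $\delta$ on the current layer. There are at most $dH$ core pairs in all, and each rollout uses at most $H$ queries. A union bound completes the proof. ∎

*Proof of Corollary 6.* Mellowmax has $\psi(z)=\omega^{-1}\log((1+e^{\omega z})/2)$, so it is an $(\omega/4)$-smooth non-expansion. Apply Theorem 5 with $\zeta=\varepsilon/(4H)$ and the largest admissible $\delta\le\varepsilon/(2\omega H^2)$. Return the Boltzmann policy of $\hat Q$. This proves $(I)$.

Softmax has $\psi(z)=z/(1+e^{-\tau z})$, whose derivative is $O(\tau)$-Lipschitz. By Eq. (1), $0\le\psi'\le1$ on $[-g_*/\tau,\ g_*/\tau]$. Outside this interval, replace $\psi$ by its tangent lines at the endpoints. The result is an $O(\tau)$-smooth non-expansion. Under the gap assumption, backward induction shows that it has the same Q-function as softmax. The argument for $(I)$ now applies.

Finally, divide all rewards in the instances of Theorem 4 $(I)$ by $\tau$. Their action gaps become at most $1/\tau<g_*/\tau$, and the lower bound holds at accuracy $1/(16\tau)$. ∎
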